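\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\frob}{f_{\mathrm{rob}}}
\newcommand{\floc}{f_{\mathrm{loc}}}
\newcommand{\ftot}{f_{\mathrm{tot}}}
\newcommand{\fcpa}{f_{\mathrm{CPA}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[2]{\medskip\noindent\textbf{\underline{Step #1}:} \textit{#2.}}

\title{\LARGE\bf The Limits of Efficiently Certifying Byzantine-Resilience in Distributed Hypothesis Testing}
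\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of agents that must identify the true hypothesis from private signals, although up to $f$ neighbors of each regular agent are Byzantine. Mitra, Richards and Sundaram showed that a filtered min-rule achieves this on strongly $(2f+1)$-robust networks, and that this condition can be tested in polynomial time. The test can underestimate the tolerance of their rule by a factor of two. We prove that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test improves its worst-case guarantee by even one adversary, whichever learning rule the test is designed for. Specifically, for every fixed $r\geq2$ and for networks of robustness exactly $r$, it is NP-hard to distinguish those on which the min-rule tolerates $r-1$ adversaries per neighborhood from those on which no rule tolerates $\lceil r/2\rceil$. The same reduction shows that the known factor-two approximation of the resilience of the Certified Propagation Algorithm is optimal unless $\mathrm{P}=\mathrm{NP}$. The barrier disappears when $f$ bounds the total number of adversaries: for that model, we give a polynomial-time approximation scheme for the tolerance of the min-rule.
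\end{abstract}

\section{Introduction}
In distributed hypothesis testing, agents with partially informative observations exchange beliefs over a graph in order to find the state of the world that generates their data \cite{jad,nedic,lalitha}. When some agents may be Byzantine \cite{su,mrs,mrs2}, a designer needs both a resilient learning rule and a way of verifying that the network at hand supports it. Mitra, Richards and Sundaram \cite{mrs} supply both. Their Local-Filtering based Resilient Hypothesis Elimination (LFRHE) algorithm withstands $f$ adversaries in every neighborhood if the graph is strongly $(2f+1)$-robust with respect to the agents that can separate each pair of hypotheses. This property can be verified by running bootstrap percolation \cite{observers}. Convergence rates were added in \cite{mrs2}.

On a network of robustness $r$, this certifies $\lceil r/2\rceil-1$ adversaries per neighborhood, whereas the algorithm may tolerate as many as $r-1$. The same gap is familiar from the Certified Propagation Algorithm (CPA) for reliable broadcast \cite{koo,pelc,zhang}. For CPA, an exact condition is known \cite{tseng,litsas,pps}, exact conditions of this kind are NP-hard to check \cite{ichimura,pps}, and the resilience can be approximated within a factor of two \cite{ichimura,litsas}; see \cite[Section 3]{bonomi} for a summary. Hardness of an exact condition only separates consecutive values of $f$, so it leaves room for an efficient test that is off by one. To our knowledge, it was not known how much of the factor of two is unavoidable as $f$ grows. \textit{Can a better test, perhaps paired with a better learning rule, certify more than strong robustness does?}

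Our main contribution is an exact worst-case answer. For every fixed $r\geq 2$, it is NP-hard to distinguish networks of robustness $r$ on which LFRHE tolerates $r-1$ adversaries per neighborhood from those on which \emph{no} rule tolerates $\lceil r/2\rceil$. Neither number can be improved. The hard networks have two hypotheses, are undirected, and have degrees bounded in terms of $r$. The impossibility covers randomized rules that know the whole network and use unlimited communication. As a corollary, the factor of two for CPA cannot be lowered unless $\mathrm{P}=\mathrm{NP}$, even if any constant additive error is allowed.

We also show that this barrier comes from bounding the adversaries locally. If $f$ bounds their total number, as in \cite{su}, strong robustness can still lose a factor of two. In that model, however, we approximate the tolerance of LFRHE within $1+\epsilon$ in polynomial time for each fixed $\epsilon>0$. Under the Exponential Time Hypothesis (ETH), the exponent of the running time cannot be $o(1/\epsilon)$.

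Section \ref{sec:constructions} describes the hard networks and the approximation scheme. The results are stated in Section \ref{sec:results}, discussed in Section \ref{sec:discussion}, and proved in Section \ref{sec:proofs}.

\section{Model and Problem Formulation}
\textbf{Network Model:} The agents $\cV=\{1,\ldots,n\}$ communicate in synchronous rounds over a fixed directed graph $\cG$ without self-loops. The neighbors of $i$, denoted $\cN_i$, are the agents with an edge to $i$. The graph is undirected if all edges are present in both directions.

\medskip\noindent
\textbf{Observation Model:} The unknown state $\theta^\star$ belongs to $\Theta=\{\theta_1,\ldots,\theta_m\}$. At each time $t\geq1$, agent $i$ sees a signal $s_{i,t}$ from a finite set, with law $l_i(\cdot|\theta^\star)$. All likelihoods are positive, and the signal profiles are i.i.d.\ over time. For $\theta_p\neq\theta_q$, the \emph{source set} $\cS(\theta_p,\theta_q)$ consists of the agents with $l_i(\cdot|\theta_p)\neq l_i(\cdot|\theta_q)$. A \emph{network} is a graph together with an observation model. As an input to an algorithm, it comes with the list of its source sets.

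\medskip\noindent
\textbf{Adversary Model:} An unknown set $\cA\subsetneq\cV$ is adversarial, and the other agents are \emph{regular}. The adversaries know the network, the true state and all messages exchanged. They may collude and send anything on each outgoing edge. The set $\cA$ is \emph{$f$-local} if $|\cN_i\cap\cA|\leq f$ for every regular $i$, and \emph{$f$-total} if $|\cA|\leq f$.

\medskip\noindent
\textbf{Learning Rules:} A learning rule specifies the messages and the belief $\mu_{i,t}$ (a distribution on $\Theta$) of each agent, as functions of its signals, the messages it received earlier, and its private random bits. The rule may be tailored to the network. It \emph{tolerates $f$-local adversaries} if $\mu_{i,t}(\theta^\star)\to1$ almost surely at all regular agents, for every $\theta^\star$, every $f$-local $\cA$, and every adversarial strategy. Tolerance of $f$-total adversaries is defined in the same way.

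The LFRHE algorithm of \cite{mrs}, with parameter $f$, starts from positive distributions $\pi_{i,0}$ and $\mu_{i,0}$. Agent $i$ updates a local belief by Bayes' rule, $\pi_{i,t+1}(\theta)\propto l_i(s_{i,t+1}|\theta)\pi_{i,t}(\theta)$, and transmits
\begin{equation}
\mu_{i,t+1}(\theta)=\frac{\min\{\nu_{i,t}(\theta),\pi_{i,t+1}(\theta)\}}{\sum_{p=1}^m\min\{\nu_{i,t}(\theta_p),\pi_{i,t+1}(\theta_p)\}}.
\label{eq:rule}
\end{equation}
If $|\cN_i|\geq2f+1$, then $\nu_{i,t}(\theta)$ is the $(f+1)$-th smallest belief on $\theta$ reported to $i$ at time $t$. This is the smallest value left after trimming $f$ reports from each end. Otherwise, $\nu_{i,t}(\theta)=1$. Missing reports and reports outside $[0,1]$ are replaced by a default in $[0,1]$.

\begin{definition}(\textbf{Robustness}) \cite{mrs,observers}
The graph is strongly $r$-robust with respect to $\cS$ if every non-empty $\cC\subseteq\cV\setminus\cS$ has a member with at least $r$ neighbors outside $\cC$. The robustness of a network is the largest $r$ for which this holds for all its source sets.
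\end{definition}

We assume throughout that some source set differs from $\cV$, and that every agent is reachable from every source set. Then $1\leq r<n$. By \cite[Theorem 2]{mrs}, LFRHE tolerates $f$-local adversaries for all $f$ up to
\[
\frob\triangleq\lceil r/2\rceil-1.
\]
Let $\floc$ (respectively, $\ftot$) be the largest $f$ such that LFRHE with parameter $f$ tolerates $f$-local (respectively, $f$-total) adversaries. As we verify in Section \ref{sec:proofs},
\begin{equation}
\frob\leq\floc\leq\ftot\leq r-1\leq2\frob+1.
\label{eq:chain}
\end{equation}
Our \textbf{objective} is to determine how accurately an efficient algorithm can locate $\floc$ and $\ftot$ in this range. The relevant obstruction is the following counterpart of the condition for CPA in \cite{tseng}.

\begin{definition}(\textbf{Blocking pair})
A pair $(\cA,\cC)$ is $f$-blocking if, for some source set $\cS$, the set $\cC$ is a non-empty subset of $\cV\setminus(\cS\cup\cA)$ and $|\cN_i\setminus(\cA\cup\cC)|\leq f$ for all $i\in\cC$.
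\end{definition}

\section{Proposed Constructions}
\label{sec:constructions}
\subsection{A Family of Hard Networks}
\label{sec:hard}
Fix $r\geq2$ and let $h=\lceil r/2\rceil$, so that $1\leq r-h\leq h\leq r-1$. Let $\varphi$ be a formula in conjunctive normal form with $N\geq1$ variables and $M$ clauses, each having three literals that need not be distinct. By adding the clause $(x\vee x\vee\neg x)$ for each variable $x$, we may assume that every literal occurs in some clause.

We build an undirected graph $\cG_\varphi$ from the following pieces. A \emph{group} is a set of $2r$ agents. To \emph{join} two disjoint sets is to add all edges between them. A \emph{region} is a sequence of groups in which consecutive groups are joined. Each region starts with two groups, and \emph{opening a port} in it means appending a new group, called a port. A \emph{wire} is a single agent that belongs to no region. To create a wire \emph{anchored in} a region, we open a port in that region and join it to the wire; this anchor port is joined to no other wire.

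\begin{itemize}
\item \underline{\textbf{Step 1: Regions and signals}:} Create regions $Z_0$ and $Z_\infty$, a region $Z_\ell$ for each literal $\ell$, and a region $Z_c$ for each clause $c$. Let $\Theta=\{\theta_1,\theta_2\}$, and let $\cS$ be the first group of $Z_0$. Its members observe independent bits, with mean $1/3$ under $\theta_1$ and $2/3$ under $\theta_2$. All other agents observe a constant, so $\cS$ is the source set.

\item \underline{\textbf{Step 2: Pools and guards}:} For each literal $\ell$, create two \emph{pools} $X_\ell$ and $Y_\ell$, each consisting of $2h-1$ wires anchored in $Z_0$. For all $X\subseteq X_\ell$ and $Y\subseteq Y_\ell$ with $|X|=h$ and $|Y|=r-h$, open a \emph{literal port} in $Z_\ell$ and join it to $X\cup Y$. For each variable $x$, each $h$-subset $P$ of one of the pools of $x$, and each $h$-subset $P'$ of one of the pools of $\neg x$, open a \emph{guard port} in $Z_0$ and join it to $P\cup P'$.

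\item \underline{\textbf{Step 3: Gates}:} A \emph{gate} $(Z',Z'')\to Z$, with inputs $Z',Z''$ and output $Z$, has three parts: a \emph{bundle} of $r$ new wires anchored in $Z'$, a bundle of $r$ new wires anchored in $Z''$, and a new \emph{gate port} in $Z$ joined to these $2r$ wires. For each clause $c=(\ell_1\vee\ell_2\vee\ell_3)$, add the gates
\[
(Z_{\ell_1},Z_{\ell_2})\to Z_c,\qquad (Z_c,Z_{\ell_3})\to Z_\infty.
\]
For each region $Z\neq Z_0$, including $Z_\infty$, add the \emph{return gate} $(Z_0,Z_\infty)\to Z$.
\end{itemize}
There are no other edges. The graph has $2^{O(r)}(N+M)$ agents and maximum degree $2^{O(r)}$. For fixed $r$, it can be built in polynomial time.

\medskip\noindent
\textbf{Intuition behind the construction:} We want an adversary with budget $r-1$ to be no more successful than one with budget $h$. At the larger budget, one corrupted wire suffices to block a literal port. Blocking all the literal ports of $Z_\ell$, however, still takes a majority of one pool. The guards forbid doing this for both $x$ and $\neg x$, so the adversary must commit to a truth assignment. A gate with one informed input can be blocked at the smaller budget, while a gate with two informed inputs cannot be blocked even at the larger one. Hence $Z_\infty$ stays uninformed only if the assignment satisfies every clause. Otherwise, the return gates carry the truth to the whole network.

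\subsection{A Certification Scheme for $f$-Total Adversaries}
\label{sec:scheme}
Given $\epsilon\in(0,1]$, set $\delta=1/\lceil3/\epsilon\rceil$, so that $(1+\delta)^2\leq1+\epsilon$. Set $f_0=3\delta^{-2}\lceil\log_2(n+1)\rceil$. For each $f\in\{1,\ldots,n\}$ and each source set $\cS$, we explore a tree whose nodes are vectors in
\[
\Delta=\Big\{w\in[0,1]^{\cV}:\ \sum_jw_j\leq f\Big\}.
\]
We write $w(\cQ)=\sum_{j\in\cQ}w_j$, and $\one_{\cQ}$ for the indicator vector of $\cQ$. The root is $w=0$, and each node is processed as follows.

\begin{itemize}
\item \underline{\textbf{Step 1: Weighted percolation}:} Start with $\cL=\cS$. While some $i\notin\cL$ satisfies
\begin{equation}
\sum_{j\in\cN_i\cap\cL}(1-w_j)>(1+\delta)f,
\label{eq:perc}
\end{equation}
pick the smallest such $i$, record the set $\cN_i\cap\cL$, and add $i$ to $\cL$. If the process ends with $\cL\neq\cV$, we say that $w$ \emph{stalls}.

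\item \underline{\textbf{Step 2: Branching}:} If $w$ does not stall, each recorded set $\cQ$ with $|\cQ|\leq2f$ produces children of $w$.
\begin{itemize}
\item If $f>f_0$, the child is the Euclidean projection of $w+\frac{\delta}{2}\one_{\cQ}$ onto $\Delta$. The tree is cut off at depth $2/\delta^2$.
\item If $f\leq f_0$, every node has the form $w=\one_{\cB}$. With $s=\lfloor\delta f\rfloor+1$, the children are the vectors $\one_{\cB\cup T}$ such that $T\subseteq\cQ\setminus\cB$, $|T|=s$ and $|\cB\cup T|\leq f$.
\end{itemize}
\end{itemize}
The value $f$ is \emph{accepted} if some node stalls, for some source set. The output $\hat f$ is the smallest accepted value minus one.

\medskip\noindent
\textbf{Intuition behind the scheme:} The vector $w$ is a fractional guess at the adversarial set. If an attack exists but the guess does not stall, then one of the recorded sets contains many more adversaries than $w$ predicts. We try all of them. The whole attack has size at most $f$, so a bounded number of corrections is enough.

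\section{Main Results}
\label{sec:results}
Our first result says that the two ends of the range \eqref{eq:chain} are hard to tell apart. Recall that ETH asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$.

\begin{theorem}
\label{thm:hard}
Fix $r\geq2$. Consider networks of robustness exactly $r$ with two hypotheses, signals that are independent across agents, $2r$ source agents, and an undirected graph of maximum degree $2^{O(r)}$. On this class, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] No learning rule tolerates $\lceil r/2\rceil$-local adversaries. In particular, $\floc=\frob$.
\item[(b)] LFRHE with parameter $r-1$ tolerates $(r-1)$-local adversaries, i.e., $\floc=r-1$.
\end{enumerate}
Specifically, $\cG_\varphi$ satisfies (a) if $\varphi$ is satisfiable, and (b) otherwise. Under ETH, the two cases cannot be distinguished in time $2^{o(n)}$.
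\end{theorem}

This limits every efficiently checkable replacement for the condition in \cite[Theorem 2]{mrs}.

\begin{corollary}
\label{cor:conditions}
Fix $r\geq2$. Let $\mathcal{P}$ be a property of networks which implies that some learning rule tolerates $\lceil r/2\rceil$-local adversaries. Suppose one of the following is true:
\begin{enumerate}
\item[(i)] $\mathcal{P}$ is decidable in polynomial time, and $\mathrm{P}\neq\mathrm{NP}$.
\item[(ii)] $\mathcal{P}$ belongs to $\mathrm{NP}$, and $\mathrm{NP}\neq\mathrm{coNP}$.
\end{enumerate}
Then $\mathcal{P}$ fails on infinitely many networks that have robustness $r$ and $\floc=r-1$.
\end{corollary}

In CPA with parameter $f$, the out-neighbors of a fault-free dealer adopt and relay its value. Every other node adopts and relays a value once $f+1$ neighbors have sent it. Let $\fcpa$ be the largest $f$ for which CPA is correct against all $f$-local adversaries.

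\begin{corollary}
\label{cor:cpa}
Let $1\leq\alpha<2$ and $\beta\geq0$ be constants. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a number $g$ with $g\leq\floc\leq\alpha g+\beta$, even on undirected graphs. The same holds for $\fcpa$.
\end{corollary}

Our second result shows that the $f$-total model has no such barrier.

\begin{theorem}
\label{thm:ptas}
The following hold for the tolerance $\ftot$ of LFRHE.
\begin{enumerate}
\item[(i)] For every $\epsilon\in(0,1]$, the scheme of Section \ref{sec:scheme} runs in deterministic time $m^2n^{O(\epsilon^{-2}\log(2/\epsilon))}$, and its output satisfies
\begin{equation}
\hat f+1\leq\ftot+1\leq(1+\epsilon)(\hat f+1).
\label{eq:ptas}
\end{equation}
\item[(ii)] On directed networks with two hypotheses, computing $\ftot$ is NP-hard. Under ETH, no algorithm achieves \eqref{eq:ptas} on these networks in time $F(\epsilon)\,n^{o(1/\epsilon)}$, for any computable $F$.
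\end{enumerate}
\end{theorem}

\section{Discussion}
\label{sec:discussion}
\textbf{(Sharpness of Theorem \ref{thm:hard})}: By \eqref{eq:chain}, case (a) becomes empty if $\lceil r/2\rceil$ is lowered, and case (b) becomes empty if $r-1$ is raised. Thus, for fixed $r$ and $f$, deciding whether LFRHE tolerates $f$-local adversaries on a network of robustness $r$ is coNP-complete when $r/2\leq f\leq r-1$, and trivial otherwise. Membership in coNP follows from Lemma \ref{lem:exact} below. That lemma also gives an exact algorithm with running time $2^n\mathrm{poly}(n,m)$: for every $f$-local $\cA$, run percolation with threshold $f+1$ on the remaining agents. The ETH bound is therefore tight up to the constant in the exponent.

\medskip\noindent
\textbf{(Scope of Theorem \ref{thm:hard})}: The theorem concerns the worst case. Strong $(2f+1)$-robustness is not necessary for learning, as case (b) shows, and other efficient tests may do better on particular families of graphs. What is excluded is a test that certifies $\frob+1$ adversaries on every network where LFRHE tolerates $r-1$.

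\medskip\noindent
\textbf{(Local versus Total Bounds)}: The networks in case (b) have $\ftot=r-1$. On them, Theorem \ref{thm:ptas} certifies at least $r/(1+\epsilon)-1$ adversaries in total, against $\lceil r/2\rceil-1$ from robustness. The analysis of the scheme rests on the bound $\|\one_{\cA}\|^2\leq f$, which an $f$-local set can violate by an arbitrarily large factor.

\medskip\noindent
\textbf{(Relation to Earlier Techniques)}: The two lemmas below adapt known arguments. Lemma \ref{lem:exact} combines the sample path analysis of \cite{mrs} with the condition of \cite{tseng}. Lemma \ref{lem:cut} is the local pair cut argument of Pelc and Peleg \cite{pelc}, which is also used in \cite{pps,observers}. The form of Theorem \ref{thm:hard} was suggested by the result of Austrin, Guruswami and H\aa stad \cite{agh} that odd-uniform hypergraphs of discrepancy one are hard to distinguish from those that are not two-colorable. Our reduction does not use that result or the PCP theorem, covers even $r$, and has linear size. The scheme of Section \ref{sec:scheme} uses a squared-distance potential of the kind familiar from weak regularity \cite{fk}, together with randomized rounding \cite{rt}.

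\section{Proofs of the Main Results}
\label{sec:proofs}
We first reduce the behavior of LFRHE to a question about the graph.

\begin{lemma}
\label{lem:exact}
LFRHE with parameter $f$ tolerates $f$-local adversaries if and only if there is no $f$-blocking pair $(\cA,\cC)$ with $\cA$ being $f$-local. The same holds with ``$f$-total'' in place of ``$f$-local''.
\end{lemma}

\begin{proof}
Call a set \emph{admissible} if it is $f$-local (for the first claim) or $f$-total (for the second). In both cases, admissible sets are $f$-local, and sets of size at most $f$ are admissible.

For $\theta\neq\theta^\star$, the process $\log(\pi_{i,t}(\theta)/\pi_{i,t}(\theta^\star))$ is a random walk with negative drift if $i\in\cS(\theta^\star,\theta)$, and is constant otherwise. By the strong law of large numbers, the following hold almost surely for all regular $i$ and all $\theta\neq\theta^\star$:
\begin{equation}
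\inf_t\pi_{i,t}(\theta^\star)>0,\qquad
\begin{cases}
\pi_{i,t}(\theta)\to0&\text{if }i\in\cS(\theta^\star,\theta),\\
\inf_t\pi_{i,t}(\theta)>0&\text{otherwise.}
\end{cases}
\label{eq:local}
\end{equation}
Fix an admissible $\cA$ and such a sample path. Choose $\eta>0$ below $\mu_{i,0}(\theta^\star)$ and $\inf_t\pi_{i,t}(\theta^\star)$ for all regular $i$. Suppose $\mu_{j,t}(\theta^\star)\geq\eta$ for all regular $j$. A regular agent $i$ then receives at most $f$ reports below $\eta$, so $\nu_{i,t}(\theta^\star)\geq\eta$. The denominator in \eqref{eq:rule} is at most $\sum_p\pi_{i,t+1}(\theta_p)=1$, so $\mu_{i,t+1}(\theta^\star)\geq\eta$. By induction, the denominator lies in $[\eta,1]$ at every regular agent and every time.

Assume that no admissible set belongs to an $f$-blocking pair. An agent $i$ outside some source set then has at least $2f+1$ neighbors. Otherwise, any $\min\{f,|\cN_i|\}$ of its neighbors would form a blocking pair with $\{i\}$. Fix $\theta\neq\theta^\star$, and let $\cC$ be the set of regular agents whose beliefs $\mu_{i,t}(\theta)$ do not tend to zero. Since $\mu_{i,t+1}(\theta)\leq\pi_{i,t+1}(\theta)/\eta$, the set $\cC$ avoids $\cS(\theta^\star,\theta)$. If $\cC$ is non-empty, some $i\in\cC$ has $f+1$ neighbors outside $\cA\cup\cC$, because $(\cA,\cC)$ is not blocking. Their reports on $\theta$ tend to zero, so $\mu_{i,t+1}(\theta)\leq\nu_{i,t}(\theta)/\eta\to0$, a contradiction. Hence all regular agents learn $\theta^\star$.

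Conversely, let $(\cA,\cC)$ be $f$-blocking for $\cS(\theta_p,\theta_q)$, with $\cA$ admissible. Let $\theta^\star=\theta_p$, and let the adversaries always report the uniform distribution. By \eqref{eq:local}, there is $\kappa\in(0,1/m]$ below $\mu_{i,0}(\theta_q)$ and $\inf_t\pi_{i,t}(\theta_q)$ for all $i\in\cC$. Suppose $\mu_{j,t}(\theta_q)\geq\kappa$ for all $j\in\cC$. An agent $i\in\cC$ can receive a report below $\kappa$ only from its at most $f$ neighbors outside $\cA\cup\cC$. Thus $\nu_{i,t}(\theta_q)\geq\kappa$, and $\mu_{i,t+1}(\theta_q)\geq\kappa$. By induction, no agent of $\cC$ learns $\theta^\star$.
\end{proof}

Being $f$-blocking, $f$-local or $f$-total is preserved when $f$ increases. Hence $\floc+1$ (respectively, $\ftot+1$) is the least $f$ that admits an $f$-blocking pair with an $f$-local (respectively, $f$-total) set $\cA$. In such a pair, each member of $\cC$ has at most $2f$ neighbors outside $\cC$, so $r\leq2f$. Also, a set $\cC$ that violates strong $(r+1)$-robustness gives the $r$-blocking pair $(\emptyset,\cC)$. Since $f$-total sets are $f$-local, this proves \eqref{eq:chain}.

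The next lemma applies to arbitrary rules.

\begin{lemma}
\label{lem:cut}
Suppose $\Theta=\{\theta_1,\theta_2\}$ and the signals are independent across agents. Let $\cL,\cA,\cB,\cD$ partition $\cV$, where $\cS(\theta_1,\theta_2)\subseteq\cL$, $\cD\neq\emptyset$, no edge leads from $\cL$ to $\cD$, and both $\cA$ and $\cB$ are $f$-local. Then no learning rule tolerates $f$-local adversaries.
\end{lemma}

\begin{proof}
Given a rule, we couple two executions. In $E_1$, the state is $\theta_1$ and $\cA$ is adversarial. In $E_2$, the state is $\theta_2$ and $\cB$ is adversarial. The agents of $\cD$ get the same signals and random bits in both executions, which is possible because they are not sources. All other signals and bits are drawn independently.

In $E_1$, each agent of $\cA$ sends what it sends as a regular agent in $E_2$. In $E_2$, each agent of $\cB$ sends what it sends as a regular agent in $E_1$. This is well defined by induction on time, since a regular agent's messages depend only on its own data and on earlier messages. All neighbors of $\cD$ lie in $\cA\cup\cB\cup\cD$. A second induction therefore shows that the agents of $\cD$ receive and send the same messages in the two executions.

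These strategies are available to the adversaries. In $E_1$, they privately simulate the agents $\cL\cup\cA$ of $E_2$, drawing the required signals themselves. They feed the simulation with the messages that $\cB\cup\cD$ send in $E_1$, which equal those sent in $E_2$. The strategy for $E_2$ is symmetric.

An agent of $\cD$ thus has the same beliefs in both executions, and these cannot concentrate almost surely on both $\theta_1$ and $\theta_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
\begin{proof}
We analyze the network $\cG_\varphi$ of Section \ref{sec:hard} in four steps.

\step{1}{The robustness equals $r$}
Suppose no member of $\cC\subseteq\cV\setminus\cS$ has $r$ neighbors outside $\cC$. If one group of a region avoids $\cC$, then so does the whole region, and so does every wire anchored in it. Starting from $\cS$, we find that $Z_0$ and the wires anchored in it avoid $\cC$. The gate port of each return gate is joined to $r$ of these wires, so it avoids $\cC$ too. Hence all regions and all wires avoid $\cC$, and $\cC=\emptyset$. The robustness is therefore at least $r$.

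Now let $\cC_0$ consist of all agents other than those of $Z_0$ and the wires anchored in $Z_0$. The only members of $\cC_0$ with neighbors outside $\cC_0$ lie in literal ports and in gate ports of return gates. Each has exactly $r$ such neighbors, so the robustness is at most $r$.

\step{2}{If $\varphi$ is satisfiable, then (a) holds}
Fix a satisfying assignment and color the regions. The region $Z_0$ is light and $Z_\infty$ is dark. A region $Z_\ell$ is dark if $\ell$ is true. For $c=(\ell_1\vee\ell_2\vee\ell_3)$, the region $Z_c$ is dark if $\ell_1$ or $\ell_2$ is true. The remaining regions are light.

Every gate has an input with the same color as its output. For $(Z_{\ell_1},Z_{\ell_2})\to Z_c$, this follows from the coloring of $Z_c$. For $(Z_c,Z_{\ell_3})\to Z_\infty$, it holds because $c$ is satisfied. A return gate has inputs of both colors. Call a bundle \emph{crossing} if its anchor region and the output of its gate have different colors. Each gate then has at most one crossing bundle.

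Put $h$ wires of each crossing bundle in $\cA$, and the other $r-h$ in $\cB$. For each true literal $\ell$, put $X_\ell$ in $\cA$ and $Y_\ell$ in $\cB$. Every other wire lies in a non-crossing bundle or in a pool of a false literal. All its neighbors thus have one color, which we give to the wire as well. Let $\cL$ and $\cD$ be the sets of light and dark agents. Then $\cS\subseteq\cL$, $Z_\infty\subseteq\cD$, and no edge connects $\cL$ to $\cD$.

It remains to check locality. The sets $\cA$ and $\cB$ consist of wires, and only members of ports are adjacent to wires. There are four kinds of ports:
\begin{itemize}
\item An anchor port is joined to one wire.
\item A literal port is joined to at most $h$ wires of $\cA$ and at most $r-h$ wires of $\cB$.
\item A gate port obeys the same bounds, since its gate has at most one crossing bundle.
\item A guard port is joined to exactly $h$ wires of $\cA\cup\cB$, since exactly one of $x$ and $\neg x$ is true.
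\end{itemize}
Thus every agent, adversarial or not, has at most $h$ neighbors in $\cA$ and at most $h$ in $\cB$. Lemma \ref{lem:cut} gives (a).

\step{3}{For every $(r-1)$-local $\cA\subsetneq\cV$, each group has more than $r$ regular agents}
This needs proof because locality constrains only regular agents. We use locality in the following form: an agent with $r$ adversarial neighbors is itself adversarial.

Call a region \emph{lost} if it is contained in $\cA$. If a group contains a regular agent, then each adjacent group of its region contains at most $r-1$ adversaries, and hence contains a regular agent. Every region has at least two groups. It follows that, in a region that is not lost, every group has at most $r-1$ adversaries. It therefore suffices to show that no region is lost.

A wire adjacent to a lost region is adversarial. A port joined to $r$ adversarial wires is contained in $\cA$, so its region is lost. Consequently, the output of a gate is lost as soon as one of its inputs is. Suppose some region is lost. Since every literal occurs in a clause, a sequence of gates leads from that region to $Z_\infty$, so $Z_\infty$ is lost. By the return gates, all regions other than $Z_0$ are lost. Every pool wire is adjacent to a literal port, and so is adversarial. A guard port is then joined to $2h\geq r$ adversarial wires, so $Z_0$ is lost as well. All wires are now adversarial, which gives the contradiction $\cA=\cV$.

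\step{4}{If $\varphi$ is unsatisfiable, then (b) holds}
Suppose (b) fails. By Lemma \ref{lem:exact}, there is an $(r-1)$-blocking pair $(\cA,\cC)$ in which $\cA$ is $(r-1)$-local. Step 3 applies to $\cA$, since $\cC\neq\emptyset$. Put $\cL=\cV\setminus(\cA\cup\cC)$. By the definition of a blocking pair,
\begin{equation}
\text{a regular agent with at least $r$ neighbors in $\cL$ belongs to $\cL$.}
\label{eq:closure}
\end{equation}
Call a region \emph{informed} if all its regular agents lie in $\cL$. By Step 3 and \eqref{eq:closure}, a region is informed once the regular agents of one of its groups lie in $\cL$. For the same reason, the regular wires anchored in an informed region lie in $\cL$. Since $\cC$ avoids $\cS$, the region $Z_0$ is informed. We make two observations.

First, \emph{if both inputs of a gate are informed, so is its output.} Indeed, the gate port has a regular member, so at most $r-1$ of its $2r$ wires are adversarial. The others lie in $\cL$, and \eqref{eq:closure} applies to every regular member of the port.

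Second, \emph{for each variable $x$, at least one of $Z_x$ and $Z_{\neg x}$ is informed.} If both pools of a literal $\ell$ contain at least $h$ regular wires, then some literal port of $Z_\ell$ is joined to $r$ wires of $\cL$, and $Z_\ell$ is informed. Pools have size $2h-1$. Hence, if $Z_\ell$ is not informed, one of the pools of $\ell$ contains $h$ adversarial wires. If this happened for both $x$ and $\neg x$, some guard port would be joined to $2h\geq r$ adversarial wires. That is impossible, because the port has a regular member.

By the second observation, there is a truth assignment under which every false literal has an informed region. As $\varphi$ is unsatisfiable, all three literals of some clause $c$ are false under this assignment. By the first observation, $Z_c$ is informed, and then so is $Z_\infty$. Both inputs of every return gate are now informed, so every region is informed and every regular wire lies in $\cL$. This gives the contradiction $\cC=\emptyset$, and proves (b).

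\medskip
Steps 1, 2 and 4 give a polynomial-time reduction from 3-SAT. For fixed $r$, it has $n=O(N+M)$. Under ETH, 3-SAT has no algorithm with running time $2^{o(N+M)}$ \cite{ipz}, which proves the last assertion.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:conditions} and \ref{cor:cpa}}
\begin{proof}[Proof of Corollary \ref{cor:conditions}]
If $\varphi$ is satisfiable, then $\cG_\varphi$ lacks $\mathcal{P}$, by (a). Suppose only finitely many networks with robustness $r$ and $\floc=r-1$ lack $\mathcal{P}$. By (b), $\varphi$ is then unsatisfiable exactly when $\cG_\varphi$ has $\mathcal{P}$ or is one of these exceptions. This puts unsatisfiability in $\mathrm{P}$ in case (i), and in $\mathrm{NP}$ in case (ii). Each contradicts the corresponding assumption.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cpa}]
Fix $r$ so large that $(r-1-\beta)/\alpha>(r-1)/2$. On $\cG_\varphi$, the algorithm would return $g\leq h-1\leq(r-1)/2$ if $\varphi$ is satisfiable, and $g\geq(r-1-\beta)/\alpha$ otherwise. It would thus decide 3-SAT.

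For CPA, add a dealer to $\cG_\varphi$ and join it to $\cS$. By \cite[Theorems 1 and 2]{tseng}, CPA with parameter $f$ fails exactly when the nodes have a partition $(\cA,\cL,\cC)$ with the following properties: $\cA$ is $f$-local, the dealer lies in $\cL$, the set $\cC$ is non-empty and contains no out-neighbor of the dealer, and each member of $\cC$ has at most $f$ neighbors in $\cL$.

Any such partition gives an $f$-blocking pair of $\cG_\varphi$ with an $f$-local set $\cA$. Hence $\fcpa\geq\floc$. In the other direction, the pair $(\emptyset,\cC_0)$ from Step 1 gives such a partition for every $f\geq r$. When $\varphi$ is satisfiable, the pair $(\cA,\cD)$ from Step 2 gives one for every $f\geq h$, because $\cA$ contains no neighbor of the dealer. Thus $\fcpa=\floc$ in both cases, and the first paragraph applies.

These two pairs respect the local bound at every node. The conclusion therefore also holds under the convention that imposes this bound at adversarial nodes too.
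\end{proof}

\subsection{Proof of Theorem \ref{thm:ptas}}
\begin{proof}
Let $b=\ftot+1$. This is the least $f$ that admits an $f$-blocking pair with $|\cA|\leq f$, and $1\leq b\leq n$ by \eqref{eq:chain}. Steps 1--3 prove part (i), and Step 4 proves part (ii).

\step{1}{The value $f=b$ is accepted}
Let $(\cA,\cC)$ be $f$-blocking for a source set $\cS$, with $|\cA|\leq f$. Consider a node $w$ of the corresponding tree that does not stall. Let $i$ be the first member of $\cC$ added to $\cL$, and let $\cQ$ be the set recorded at that moment. Then $\cQ\subseteq\cN_i\setminus\cC$, so $|\cQ\setminus\cA|\leq f$ and $|\cQ|\leq2f$. By \eqref{eq:perc},
\begin{equation}
|\cQ\cap\cA|-w(\cQ)=\big(|\cQ|-w(\cQ)\big)-|\cQ\setminus\cA|>\delta f.
\label{eq:gain}
\end{equation}

Suppose $f>f_0$, and let $w'$ be the child produced by $\cQ$. Projection onto the convex set $\Delta$ does not increase the distance to $\one_{\cA}\in\Delta$. Therefore,
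\begin{align*}
\|w'-\one_{\cA}\|^2
&\leq\|w-\one_{\cA}\|^2-\delta\big(|\cQ\cap\cA|-w(\cQ)\big)+\frac{\delta^2}{4}|\cQ|\\
&<\|w-\one_{\cA}\|^2-\frac{\delta^2f}{2}.
\end{align*}
The squared distance is at most $f$ at the root, and cannot become negative. Following these children, we must reach a stalling node at depth less than $2/\delta^2$.

Suppose $f\leq f_0$ and $w=\one_{\cB}$ with $\cB\subseteq\cA$, as is true at the root. By \eqref{eq:gain}, the set $(\cQ\cap\cA)\setminus\cB$ has at least $s$ elements. Hence $w$ has a child that is the indicator of a strictly larger subset of $\cA$. This cannot continue indefinitely, so we again reach a stalling node.

\step{2}{If $f$ is accepted, then $b\leq(1+\delta)^2f$}
Let $w$ stall with final set $\cL$, and put $\cC=\cV\setminus\cL$. This set is non-empty and avoids $\cS$, and \eqref{eq:perc} fails for all its members.

If $f\leq f_0$ and $w=\one_{\cB}$, then $(\cB\cap\cL,\cC)$ is $\lfloor(1+\delta)f\rfloor$-blocking and $|\cB\cap\cL|\leq f$, which suffices.

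If $f>f_0$, form a random set $\cA$ by including each $j\in\cL$ independently with probability $w_j$. Consider the variable $|\cA|$ and the variables $|(\cN_i\cap\cL)\setminus\cA|$ for $i\in\cC$. Each is a sum of independent Bernoulli variables, with mean at most $\Lambda=(1+\delta)f$. By the Chernoff bound, each exceeds $(1+\delta)\Lambda$ with probability at most
\[
e^{-\delta^2\Lambda/3}<\frac{1}{n+1}.
\]
There are at most $n+1$ variables, so for some outcome none of them exceeds $(1+\delta)^2f$. With $f'=\lfloor(1+\delta)^2f\rfloor$, that outcome gives an $f'$-blocking pair $(\cA,\cC)$ with $|\cA|\leq f'$. Randomness is used here only to show that the pair exists.

The smallest accepted value is $\hat f+1$. Steps 1 and 2 therefore give \eqref{eq:ptas}.

\step{3}{The running time}
If $f>f_0$, each node has at most $n$ children, so the tree has $n^{O(\delta^{-2})}$ nodes. The projection of a vector $y$ onto $\Delta$ has coordinates $\min\{1,\max\{0,y_j-\tau\}\}$, where $\tau\geq0$ is the least value that makes their sum at most $f$. It can be found exactly by sorting the breakpoints. Starting from $2/\delta$, a common denominator for the coordinates grows by a factor of at most $n$ per level. All numbers thus have $O(\delta^{-2}\log n)$ bits.

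If $f\leq f_0$, each node has at most $n\binom{2f}{s}\leq n(2e/\delta)^s$ children, and the depth is at most $f/s<1/\delta$. The number of nodes is
\[
O\big(n^{1/\delta}(2e/\delta)^{f_0}\big)=n^{O(\delta^{-2}\log(1/\delta))}.
\]
Summing over $n$ values of $f$ and fewer than $m^2$ source sets proves part (i).

\step{4}{The lower bounds}
We reduce from Dominating Set: given a graph on a vertex set $U$ and an integer $1\leq k\leq|U|$, decide whether some set of at most $k$ vertices meets every closed neighborhood. This problem is NP-hard, and under ETH it has no algorithm with running time $F(k)|U|^{o(k)}$ for computable $F$ \cite{chkx}.

A \emph{cluster} is a complete directed graph on $4k+2$ agents, divided into two equal halves. A set \emph{listens to} another set if each of its members has all members of the other as neighbors. For each $u\in U$, create $k+1$ source agents reserved for $u$, and a cluster $K_u$ that listens to them. There are two hypotheses and no other sources.

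To \emph{combine} two clusters, create a new cluster. Its first half listens to $k$ fixed agents from the first half of each input, and its second half listens to $k$ fixed agents from the second half of each input. For each closed neighborhood $T=\{u_1,\ldots,u_d\}$, combine $K_{u_1}$ with $K_{u_2}$, the result with $K_{u_3}$, and so on. Call the last cluster $K_T$, with $K_T=K_{u_1}$ if $d=1$. Finally, add a cluster $K_\infty$ that listens to every $K_T$, and let all other clusters listen to $K_\infty$. The network has size polynomial in $|U|$, and every agent is reachable from the sources. We claim that $b\leq k$ if and only if there is a dominating set of size at most $k$.

Let $D$ be such a set, and let $\cA$ contain one source reserved for each $u\in D$. Let $\cC$ be the union of $K_\infty$, the clusters $K_u$ with $u\in D$, and, recursively, every combined cluster with an input in $\cC$. Since $D$ is dominating, $\cC$ contains every $K_T$. Each member of $\cC$ therefore has at most $k$ neighbors outside $\cA\cup\cC$, and $b\leq k$.

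Conversely, let $(\cA,\cC)$ be $k$-blocking with $|\cA|\leq k$, and put $\cL=\cV\setminus(\cA\cup\cC)$. A regular agent with $k+1$ neighbors in $\cL$ lies in $\cL$. Call a cluster informed if it avoids $\cC$. Let $D$ be the set of vertices that have a reserved source in $\cA$, so $|D|\leq k$. Suppose $D$ misses a closed neighborhood $T$. Then $K_u$ is informed for all $u\in T$.

A combination of two informed clusters is informed. Indeed, its halves listen to two disjoint sets of $2k$ input agents, and one of these sets contains at most $\lfloor k/2\rfloor\leq k-1$ adversaries. The regular agents of the corresponding half lie in $\cL$. There are at least $k+1$ of them, so the regular agents of the other half lie in $\cL$ too. It follows that $K_T$ is informed, then $K_\infty$, and then every cluster. This contradicts $\cC\neq\emptyset$, so $D$ is dominating and the claim holds.

The claim proves NP-hardness. Moreover, for $\epsilon=1/(k+1)$ we have $(1+\epsilon)k<k+1$, so \eqref{eq:ptas} implies that $b\leq k$ exactly when $\hat f+1\leq k$. An algorithm with running time $F(\epsilon)n^{o(1/\epsilon)}$ would thus contradict the lower bound for Dominating Set.
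\end{proof}

\section{Conclusion}
We determined how far the efficiently checkable condition of \cite{mrs} can be improved in the worst case. Against $f$-local adversaries, and unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test for any learning rule can always certify one more adversary than strong robustness does, even on networks where LFRHE tolerates about twice as many. Under the same assumption, two is the optimal approximation factor for the resilience of CPA. Against $f$-total adversaries, the tolerance of LFRHE has a polynomial-time approximation scheme. It remains open where the optimal exponent of such a scheme lies between $1/\epsilon$ and $\epsilon^{-2}\log(1/\epsilon)$, and whether the exact gap of Theorem \ref{thm:hard} persists on graphs of maximum degree $O(r)$.

\end{document}
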